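\documentclass[a4paper]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,array,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gi}{\gamma_{\mathrm{inc}}}
\newcommand{\gd}{\gamma_{\mathrm{dec}}}
\newcommand{\fl}{f_{\mathrm{low}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}

\title{Replacing Poisedness by Memory in Derivative Free Optimization:\\
The Exact Number of Interpolation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a method that switches between trust region steps and direct search and
never examines the geometry of its interpolation set. Its models are arbitrary
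interpolants, of bounded curvature, on $q$ recent points. It polls only when the
model gradient becomes small. We ask how large $q$ must be. If the radius is
expanded by $\gi$ and contracted by $\gd$, then for $q\ge n+1$ global convergence
in dimension $n$ is guaranteed if and only if $\gi^{\,q-n+1}\gd^{\,n-1}\ge1$. For
doubling and halving the threshold is $2n-2$ points. Powell's customary $2n+1$
points therefore always suffice, whereas linear interpolation suffices only for
$n\le3$. With fewer than $2n-2$ points the method can converge to a nonstationary
point although every interpolation matrix has full rank and the model gradients
stay away from zero. With $(2+\theta)(n+1)+1$ points, for any fixed $\theta>0$, it
finds an $\epsilon$-stationary point in $O(n\epsilon^{-2})$ evaluations.
\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) deals with objectives that can be evaluated but
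whose derivatives are not available, such as the output of a simulation or the
validation error of a trained model~\cite{csv,lmw}. Direct search (DS) methods
compare function values along a set of poll directions. Model-based trust region
(TR) methods interpolate earlier values and minimize the interpolant in a ball. A TR
iteration can cost a single evaluation, because most points are reused.

The theory of TR methods rests on the geometry of the interpolation set. If the
Lagrange polynomials of the set are bounded by $\Lambda$ on the trust region, the
set is called $\Lambda$-poised, and the gradient error is at most a multiple of
the radius~\cite{csv}. Keeping $\Lambda$ bounded costs evaluations and complicates
the algorithms. Fasano, Morales and Nocedal~\cite{fmn} found that a method which
ignores geometry performs well in practice. Scheinberg and Toint~\cite{st} showed
that such a method can fail. They also gave a convergent method in which geometry
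steps occur only when the model gradient is small. Their key observation is that a
rejected trial point improves the geometry, provided that distances and Lagrange
polynomials are used to select the point it replaces. Other remedies constrain the
step~\cite{mn} or use randomization~\cite{men}.

Complexity bounds for methods that reuse points are recent. Chaudhry and
Scheinberg~\cite{cs} proved a bound of $O(n^2\epsilon^{-2})$ evaluations for a
geometry-correcting method. Chaudhry, Scheinberg and Sun~\cite{css} extended the
analysis to Powell's geometry rules, and showed that a dimension-dependent
acceptance test saves a factor $\sqrt n$ in the iteration bound. The order
$O(n\epsilon^{-2})$ is known for random subspaces and for finite differences
recomputed at every iteration~\cite{cs}. The deterministic methods
of~\cite{st,cs,css} that reuse points all consult Lagrange polynomials before
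reducing the radius.

\paragraph{Motivation:}
Li and Kannan~\cite{lk} recently proposed a method that switches between TR and DS
phases. Its only geometric safeguard is a test of the rank of the interpolation
matrix, on the grounds that full rank gives a finite $\Lambda$. Their convergence
proof, however, uses error constants that do not depend on the iteration, and full
rank does not provide these. This raises the question of whether any condition that
is blind to conditioning can make such a hybrid converge. We consider the simplest
candidate, which is to remember enough points. \emph{If the oldest point is always
discarded, how many points must be kept?} We have not found this question in the
literature. It has an exact answer, and for the usual radius updates the rank test
does not change that answer.

\paragraph{Contributions:}
Let $\gi>1>\gd>0$ be the radius update factors, let $q\ge n+1$ be the number of
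points kept, and put
\begin{equation}\label{eq:qstar}
\omega=\frac{\log(1/\gd)}{\log\gi},\qquad q^*=(1+\omega)(n-1).
\end{equation}
The condition $q\ge q^*$ is equivalent to $\gi^{\,q-n+1}\gd^{\,n-1}\ge1$. For the
TR--DS method of Section~\ref{sec:alg} we prove the following.
\begin{itemize}
\item If $q\ge q^*$, including the case of equality, then
$\liminf\|\nabla f(x_k)\|=0$ for every choice of interpolants of bounded curvature
(Theorem~\ref{thm:conv}). This is the guarantee of~\cite{st}, obtained with no
Lagrange polynomials and with the radius reduced after every failure.
\item If $q<q^*$, the method can converge to a nonstationary point
(Theorem~\ref{thm:iff}). This happens for linear interpolation on affinely
independent points, where the models are unique. For $n\ge3$ and $q\le3n-3$ it also
happens for quadratic interpolation with full rank. A criticality step would not
detect the failure, because the model gradients stay large.
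\item If $q-1$ exceeds $(1+\omega)(n+1)$ by any fixed factor, then
$O(q\epsilon^{-2})$ evaluations suffice (Theorem~\ref{thm:cx}).
\end{itemize}
The factor $1+\omega$ also governs direct search with random
directions~\cite{grvz}, where Huang and Zhang~\cite{hz} proved a matching
non-convergence result. In that setting the frequency of failed steps is set by a
probability. Here it is set by linear algebra: among $q$ consecutive small steps,
essentially at most $n-1$ can fail. Table~\ref{tab:compare} summarizes the
comparison with earlier work.

\begin{table}[h]
\centering\small
\caption{Deterministic TR methods that reuse interpolation points.}
\label{tab:compare}
\begin{tabular}{p{3.6cm}|p{5.4cm}|p{5.2cm}}
\hline
\textbf{Method} & \textbf{Geometric information used} & \textbf{Guarantee}\\
\hline
Fasano et al.~\cite{fmn} & Distances & Can fail~\cite{st}\\
Scheinberg--Toint~\cite{st} & Distances, Lagrange polynomials & Convergence\\
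Chaudhry et al.~\cite{cs,css} & Distances, Lagrange polynomials &
$O(\epsilon^{-2})$, superlinear in $n$\\
Li--Kannan~\cite{lk} & Rank & Assumes uniform error constants\\
This paper & None & Convergence iff $q\ge q^*$; $O(n\epsilon^{-2})$ for suitable
$q=O(n)$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:alg} states the
method. Section~\ref{sec:conv} proves convergence and the complexity bound.
Section~\ref{sec:worst} constructs the counterexamples, and Section~\ref{sec:end}
concludes.

\section{Problem setup and basic definitions}\label{sec:setup}

We minimize $f:\R^n\to\R$ using exact function values. Vector norms are Euclidean,
and $[j,k)$ denotes the set of integers $j,\dots,k-1$. Every evaluation after
$f(x_0)$ counts as one iteration. Iteration $k$ evaluates $f$ at a trial point
$y_k=x_k+s_k$ and sets $x_{k+1}$ equal to $x_k$ or to $y_k$.

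\subsection{Interpolation sets}

Fix $q\ge n+1$ and write $p=q-1$. The interpolation set is
\[
Y_k=\{x_j,\,y_j:\ \max\{0,k-p\}\le j<k\}.
\]
It consists of the last $p$ trial points and the iterate from which the oldest of
them was generated. Hence it has at most $q$ points, and it contains $x_k$.

\begin{definition}[Admissible model]
A model $m_k$ with gradient $g_k=\nabla m_k(x_k)$ is \emph{$\kappa$-admissible} if
$\nabla m_k$ is $\kappa$-Lipschitz and there is a function $\varphi_k$ with
$\kappa$-Lipschitz gradient such that $\varphi_k=f$ on $Y_k$ and
$\nabla\varphi_k(x_k)=g_k$.
\end{definition}

The main example is a quadratic interpolant $m_k=\varphi_k$ with
$\|\nabla^2m_k\|\le\kappa$, which is the Hessian bound assumed in~\cite{cs,lk}.
Non-polynomial interpolants are also allowed. An admissible model may have an
arbitrarily large gradient error.

\subsection{Trust region steps}

At a TR iteration, $s_k$ minimizes $m_k(x_k+s)$ over $\|s\|\le\Delta_k$. We write
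\[
u_k=-\frac{s_k}{\Delta_k},\qquad
\sigma_k=\frac{f(x_k)-f(y_k)}{\Delta_k},\qquad
\pi_k=\frac{m_k(x_k)-m_k(y_k)}{\Delta_k},\qquad
\rho_k=\frac{\sigma_k}{\pi_k}.
\]
Thus $\|u_k\|\le1$, $\sigma_k$ is the observed slope and $\pi_k$ is the predicted
slope. For a set $I$ of TR iterations, let $\ell(I)=\sum_{k\in I}\Delta_k$.

\section{Algorithm}\label{sec:alg}

\paragraph{Switching rule:}
The method keeps a level $\tau$ and polls when $\|g_k\|<\tau$, in the manner of the
criticality test of~\cite{st}. It differs from the method of~\cite{lk} in three
main ways. Rejected points enter the interpolation set. Points leave it by age
rather than by function value. A rejected step does not trigger a switch, and the
number of switches is not capped. Our theorems concern this variant. The test
$\Delta_k\le\mu\|g_k\|$ below is taken from~\cite{bsv}.

\paragraph{Algorithm:}
The counter $k$ advances with each evaluation.
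\begin{itemize}
\item Step 1: \textbf{Initialization.} Choose $x_0$, positive numbers
$\Delta_0,\tau_0,\mu$, thresholds $0<\eta_0\le\eta_1<1$, factors $\gi>1>\gd>0$ and
an integer $q\ge n+1$. Set $\tau=\tau_0$.
\item Step 2: \textbf{DS phase.} Let $z$ be the current iterate, let
$\delta=\min\{\Delta_k,\mu\tau\}/\sqrt n$, and let $b_1,\dots,b_n$ be any
orthonormal basis. Evaluate $f$ at the points $z+\delta b_i$. Count these as $n$
iterations from $z$, numbered so that a best point comes last. Move to that point
if it improves on $z$. Keep the radius and build a model on the new set $Y_k$.
\item Step 3: \textbf{Switch from DS to TR.} If $\|g_k\|<2\tau$, halve $\tau$ and
return to Step 2.
\item Step 4: \textbf{TR iteration.} Compute $s_k$ and $\rho_k$, and move to $y_k$
if $\rho_k\ge\eta_0$. If $\rho_k\ge\eta_1$ and $\Delta_k\le\mu\|g_k\|$, the
iteration is \emph{successful} ($k\in\cS$) and $\Delta_{k+1}=\gi\Delta_k$.
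Otherwise it is \emph{unsuccessful} ($k\in\cU$) and $\Delta_{k+1}=\gd\Delta_k$.
Advance $k$ and build a model on $Y_k$.
\item Step 5: \textbf{Switch from TR to DS.} If $\|g_k\|<\tau$, go to Step 2.
Otherwise go to Step 4.
\end{itemize}

A \emph{TR phase} is a maximal interval $[\alpha,\beta)$ of TR iterations. During
a phase $\tau$ is constant and $\|g_k\|\ge\tau$. Moreover
$\|g_\alpha\|\ge2\tau$, and $\|g_\beta\|<\tau$ if $\beta$ is finite.

\subsection{Conditioning and interpolation}

On a degenerate set, a quadratic interpolant with a moderate Hessian need not
exist. An admissible model can nevertheless always be computed, without knowing the
Lipschitz constant of $\nabla f$. We use the following result~\cite{thg,wells}.
Given $\kappa'>0$ and finitely many triples $(z_i,f_i,g^i)$, there is a function
with $\kappa'$-Lipschitz gradient that has value $f_i$ and gradient $g^i$ at each
$z_i$ if and only if, for all $i,j$,
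\begin{equation}\label{eq:wells}
f_i\ge f_j+\tfrac12(g^i+g^j)\cdot(z_i-z_j)+\frac{\|g^i-g^j\|^2}{4\kappa'}
-\frac{\kappa'}4\|z_i-z_j\|^2 .
\end{equation}

\begin{proposition}[Existence of admissible models]\label{prop:exist}
If $\nabla f$ is $L$-Lipschitz, a $\kappa$-admissible affine model with
$\kappa=2\max\{L,1/\mu\}$ can be obtained from the values of $f$ on $Y_k$ by convex
programming.
\end{proposition}

\begin{proof}
Let $Y_k=\{z_i\}$ and $f_i=f(z_i)$. The constraints \eqref{eq:wells} are jointly
convex in $\kappa'$ and the $g^i$. The true gradients satisfy them with
$\kappa'=\max\{L,1/\mu\}$. Minimize $\kappa'\ge1/\mu$ to within a factor of two, and
let $g_k$ be the vector attached to $x_k$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The usual argument shows that every sufficiently small step succeeds. That is false
here, so we bound the frequency of failures instead. For an interval $I=[j,k)$ of TR
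iterations, define the \emph{gain}
\[
W(I)=|I\cap\cS|-\omega|I\cap\cU|,\qquad\text{so that}\qquad
\Delta_k=\gi^{W(I)}\Delta_j .
\]

\subsection{Preliminaries and assumptions}

The following two assumptions hold throughout this section.

\begin{assumption}[Objective]\label{as:f}
$f\ge\fl$ on $\R^n$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Models]\label{as:m}
There is a constant $\kappa$ such that every model is $\kappa$-admissible.
\end{assumption}

Put $M=L+\kappa+1/\mu$, so that $M\mu\ge1$.

\begin{lemma}[Basic estimates]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] At a TR iteration, $\bigl|\pi_k-\|g_k\|\bigr|\le\kappa\Delta_k/2$ and
$g_k\cdot u_k\ge\|g_k\|-\kappa\Delta_k$.
\item[(b)] If $j<k\le j+p$ and $[j,k)$ consists of TR iterations, then
$|g_k\cdot u_j-\sigma_j|\le\kappa\,\ell([j,k))$.
\item[(c)] If $Y_k$ contains the center $z$ and the $n$ points of a poll with mesh
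size $\delta$, then
\[
\|g_k-\nabla f(x_k)\|\le M\bigl(\tfrac12\sqrt n\,\delta+\|x_k-z\|\bigr).
\]
In particular, $\|\nabla f(x_k)\|\le4M\mu\tau$ whenever a level $\tau$ is halved.
\item[(d)] The radii of the TR iterations made while $\tau\ge\tau_*$ sum to at most
$C\bigl(\Delta_0+M\mu(f(x_0)-\fl)/\tau_*\bigr)$, where $C$ depends only on
$\eta_1,\gi,\gd$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\|s\|\le\Delta_k$ we have
$|m_k(x_k+s)-m_k(x_k)-g_k\cdot s|\le\kappa\Delta_k^2/2$. Taking
$s=-\Delta_kg_k/\|g_k\|$ and $s=s_k$ gives
$\|g_k\|-\kappa\Delta_k/2\le\pi_k\le g_k\cdot u_k+\kappa\Delta_k/2$.

(b) Since $\varphi_k=f$ at $x_j$ and $y_j$,
\begin{equation}\label{eq:w}
\sigma_j=w_{kj}\cdot u_j,\qquad\text{where}\quad
w_{kj}=\int_0^1\nabla\varphi_k(x_j+ts_j)\,dt .
\end{equation}
The segment from $x_j$ to $y_j$ lies within distance $\ell([j,k))$ of $x_k$.

(c) The function $\varphi_k-f$ has an $M$-Lipschitz gradient and vanishes at $z$ and
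at $z+\delta b_i$. Hence $|\nabla(\varphi_k-f)(z)\cdot b_i|\le M\delta/2$ for each
$i$, which gives the bound. When $\tau$ is halved we have $\|g_k\|<2\tau$ and
$\|x_k-z\|\le\sqrt n\,\delta\le\mu\tau$.

(d) The values $f(x_k)$ never increase. For $k\in\cS$, the length
$\Delta_k/(M\mu)$ is at most $\min\{\Delta_k,\|g_k\|/M\}$. A step of this length
along $-g_k$ reduces $m_k$ by at least $\|g_k\|\Delta_k/(2M\mu)$. So $f$ decreases by
at least $\eta_1\tau_*\Delta_k/(2M\mu)$, which bounds the sum over $\cS$. Summing
$\Delta_{k+1}-\Delta_k$ over any initial part of the run gives
$(1-\gd)\sum_{\cU}\Delta_k\le\Delta_0+(\gi-1)\sum_{\cS}\Delta_k$.
\end{proof}

\subsection{Convergence at and above the threshold}

We first study the relations that remain when the radius tends to zero. Fix
$a\in\R^n$. A \emph{limit sequence} consists of unit vectors $u_0,\dots,u_{K-1}$ and
numbers $t_0,\dots,t_{K-1}\ge0$ such that the vectors $v_i=u_i-t_ia$ satisfy
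\begin{equation}\label{eq:lim}
v_i\cdot u_j=0\qquad\text{whenever }0<i-j\le p .
\end{equation}
In the application, $a$ is the true gradient, $t_i$ is a limit of $1/\|g_k\|$, and
$v_i$ is the relative gradient error. Call the index $i$ \emph{exact} if
$v_i\cdot u_i=0$. Define the best recent slope by
\begin{equation}\label{eq:sbar}
\bar\sigma_i=\max_{i-p\le j<i}|a\cdot u_j| .
\end{equation}

\begin{lemma}[Limit sequences]\label{lem:limit}
Every limit sequence has the following properties.
\begin{itemize}
\item[(a)] $\bar\sigma_p\le\bar\sigma_{p+1}\le\dots\le\bar\sigma_K$.
\item[(b)] Suppose that $K=3p$ and $\bar\sigma_p=\bar\sigma_{3p}$. Let $U$ be a set
of inexact indices and put $N_i=|U\cap[i,i+q)|$ for $p\le i<2p$. Then every
$N_i\le n-1$. If every $N_i=n-1$, then $\bar\sigma_p=\|a\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with two observations. First, if $j+p<K$, then one of $j+1,\dots,j+p$ is
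exact. Otherwise, for each of these indices $i$, the vector $v_i$ would be
orthogonal to $u_j,\dots,u_{i-1}$ but not to $u_i$. The $p+1>n$ vectors
$u_j,\dots,u_{j+p}$ would then be linearly independent.

Second, if $i$ is exact, then $t_i\,a\cdot u_i=1$. By \eqref{eq:lim},
\begin{equation}\label{eq:dom}
a\cdot u_i>0,\qquad a\cdot u_j=(a\cdot u_i)(u_i\cdot u_j)
\qquad\text{for }0<i-j\le p .
\end{equation}
So $|a\cdot u_j|\le a\cdot u_i$, with equality only if $u_j=\pm u_i$.

(a) In passing from $\bar\sigma_i$ to $\bar\sigma_{i+1}$, only the index $i-p$ is
dropped. Its slope is at most that of an exact index among $i-p+1,\dots,i$.

(b) By (a), all the $\bar\sigma_i$ have a common value $\bar\sigma$. Choose $j_0<p$
with $|a\cdot u_{j_0}|=\bar\sigma$ and put $w=u_{j_0}$. As long as $j_l<2p$, choose
an exact index $j_{l+1}$ with $j_l<j_{l+1}\le j_l+p$. This chain ends at an exact
index $j^*\in[2p,3p)$. No slope exceeds $\bar\sigma$, so \eqref{eq:dom} shows
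inductively that $u_{j_l}=\pm w$ for all $l$. For each $i\in[p,3p)$ the interval
$[i-p,i)$ contains an index of the chain. Therefore $v_i\perp w$ for all
$i\in[p,3p)$.

Let $p\le i<2p$ and $J=U\cap[i,i+q)$. The matrix $(v_k\cdot u_j)_{k,j\in J}$ is
triangular with nonzero diagonal. Thus the $v_k$, $k\in J$, are independent vectors
in $w^\perp$, and $N_i\le n-1$.

Now take $i=j^*-p$ and suppose that $N_i=n-1$. Pairing a linear relation with the
$v_k$, $k\in J$, shows that $w$ and the $u_j$, $j\in J$, are independent. Hence they
form a basis. Since $j^*\notin J$, the vector $v_{j^*}$ is orthogonal to this basis,
so it vanishes. Thus $u_{j^*}$ is parallel to $a$ and $\bar\sigma=\|a\|$.
\end{proof}

In an actual run the slope $\bar\sigma_i$ can decrease slowly and later recover. The
next lemma shows that any such decrease is paid for by a shortage of failures. This
is what allows us to treat the case $q=q^*$. Put
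\[
N_i=|\cU\cap[i,i+q)|,\qquad G_k=\sum_{i=k}^{k+p-1}(n-1-N_i),
\]
and call $k$ \emph{interior} if $[k-p,k+2p)$ consists of TR iterations.

\begin{lemma}\label{lem:local}
Suppose that $\tau$ is eventually constant. Then $\Delta_k\to0$ and $x_k$ converges
to a point $x^*$. Define $\bar\sigma_i$ by \eqref{eq:sbar} with $a=\nabla f(x^*)$.
\begin{itemize}
\item[(a)] $\bar\sigma_{i+1}\ge\bar\sigma_i-o(1)$ as $i\to\infty$ through indices
for which $i-p,\dots,i$ are TR iterations.
\item[(b)] There is $c\in(0,\tau]$ with the following property. Put
$T_i=\min\{\bar\sigma_i,\|a\|-c/2\}$. For every $A\ge2pq/c$, all sufficiently large
interior $k$ satisfy
\[
G_k\ge A\,(T_k-T_{k+2p}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(d), the radii of the TR iterations are summable. Each late
poll is followed by a TR iteration with the same radius, and it moves the iterate by
at most that radius. Hence $\Delta_k\to0$ and $x_k$ converges.

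Put $t_k=1/\|g_k\|\le1/\tau$. Along TR iterations, Lemma~\ref{lem:basic}(a) and the
continuity of $\nabla f$ give
\begin{equation}\label{eq:asym}
u_k-t_kg_k\to0,\qquad \sigma_k-a\cdot u_k\to0,\qquad \rho_k-t_k\,a\cdot u_k\to0 .
\end{equation}
Also $\rho_k<\eta_1$ for all large $k\in\cU$. Consider any sequence of intervals of
TR iterations that have a fixed length and tend to infinity. Along a subsequence, the
pattern of unsuccessful iterations is constant and the pairs $(u_k,t_k)$ converge.
By \eqref{eq:asym} and Lemma~\ref{lem:basic}(b), the limit is a limit sequence in
which the unsuccessful indices are inexact. Lemma~\ref{lem:limit}(a) now gives (a).

By the same compactness argument and Lemma~\ref{lem:limit}(b), there is
$c\in(0,\tau]$ such that $\bar\sigma_{k+2p}-\bar\sigma_k\ge c$ for every large
interior $k$ with $\max_{k\le i<k+p}N_i\ge n$. We distinguish three cases, with $i$
ranging over $[k,k+p)$.
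\begin{itemize}
\item \textbf{Some $N_i\ge n$.} Since $\bar\sigma_{k+2p}\le\|a\|$, we have
$T_{k+2p}-T_k\ge c/2$. The claim follows from $G_k\ge-pq$.
\item \textbf{All $N_i\le n-1$, and one inequality is strict.} Then $G_k\ge1$,
whereas $T_k-T_{k+2p}\le o(1)$ by (a).
\item \textbf{All $N_i=n-1$.} Then $G_k=0$. Suppose that $T_{k+2p}<T_k$ for
infinitely many such $k$. For these $k$ we have $\bar\sigma_{k+2p}<\bar\sigma_k$ and
$\bar\sigma_{k+2p}<\|a\|-c/2$. By Lemma~\ref{lem:limit}(a), a resulting limit
sequence has $\bar\sigma_p=\bar\sigma_{3p}<\|a\|$. This contradicts
Lemma~\ref{lem:limit}(b).\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:f} and~\ref{as:m} hold, and let $q\ge\max\{n+1,q^*\}$. Then
$\tau$ is halved infinitely often, and $\nabla f(x_k)\to0$ along the iterations at
which this happens. In particular,
\[
\liminf_{k\to\infty}\|\nabla f(x_k)\|=0 .
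\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c), it suffices to prove the first claim. Suppose that
$\tau$ is eventually constant, so that Lemma~\ref{lem:local} applies. Let
$I=[\alpha,\beta)$ be a finite interval of at least $4p$ TR iterations. Put
$k_l=\alpha+lp$, and let $r$ be the largest integer with $k_r\le\beta$. Then
$k_1,\dots,k_{r-2}$ are interior. Apart from $O(p)$ indices near the ends of $I$,
each index of $I$ lies in exactly $q$ of the intervals $[i,i+q)$ with
$k_1\le i<k_{r-1}$. Hence
\[
\sum_{l=1}^{r-2}G_{k_l}=(n-1)|I|-q\,|I\cap\cU|+O(p^2).
\]
Since $q\ge q^*$,
\[
W(I)=|I|-(1+\omega)|I\cap\cU|
\ge\frac{1+\omega}{q}\bigl((n-1)|I|-q\,|I\cap\cU|\bigr).
\]
We now sum Lemma~\ref{lem:local}(b) over $k_1,\dots,k_{r-2}$. For each $A\ge2pq/c$
and all sufficiently large $\alpha$,
\begin{equation}\label{eq:gain}
W(I)\ge\frac{(1+\omega)A}{q}\bigl(T_{k_1}+T_{k_2}-T_{k_{r-1}}-T_{k_r}\bigr)-C',
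\end{equation}
where $C'$ depends only on $p$ and $\omega$.

\textbf{Case 1: finitely many switches.} The last TR phase is infinite. Fix a large
$\alpha$ in it and let $\beta\to\infty$. The $T_i$ are bounded, so \eqref{eq:gain}
bounds $\Delta_\beta/\Delta_\alpha$ away from zero. This contradicts $\Delta_k\to0$.

\textbf{Case 2: infinitely many switches.} Let $[\alpha,\beta)$ run through the TR
phases. By Lemma~\ref{lem:basic}(c), $g_\alpha\to a$. Hence $\|a\|\ge2\tau$ and
$a\cdot u_\alpha\to\|a\|$. At the other end $\|g_\beta\|<\tau$. So
Lemma~\ref{lem:basic}(b) gives $|a\cdot u_j|\le\tau+o(1)$ for every $j\ge\beta-p$ in
the phase. It follows that late phases have $\beta-\alpha>p$, and that
\[
\bar\sigma_{\alpha+p}=\|a\|-o(1),\qquad \bar\sigma_\beta\le\tau+o(1).
\]
Lemma~\ref{lem:local}(a) then shows that $\beta-\alpha\to\infty$. It also shows
that, in late phases,
\[
T_{k_1}=T_{k_2}=\|a\|-c/2\ge\tfrac32\tau,\qquad
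T_{k_{r-1}},\,T_{k_r}\le\tau+o(1).
\]
The bracket in \eqref{eq:gain} is therefore at least $\tau/2$. Choose $A$ so large
that the right-hand side is positive. Then every sufficiently late TR phase
increases the radius. Polls leave the radius unchanged, so this again contradicts
$\Delta_k\to0$.
\end{proof}

\subsection{Evaluation complexity}

The compactness argument gives no rate. We now assume that, for some $\theta>0$,
\begin{equation}\label{eq:margin}
p\ge(1+\theta)(1+\omega)(n+1).
\end{equation}
Constants denoted by $C$, $C_i$ and $c_0$ depend only on $\theta,\eta_1,\gi,\gd$.
Put $\zeta=(1-\eta_1)/2$.

The next lemma is a quantitative form of the triangularity used above. It resembles
the bound on the eluder dimension of linear functions~\cite{rv}. Bounding the errors
entry by entry would lose powers of $n$. We avoid this by using the fact that they
accumulate along a single path.

\begin{lemma}[Counting failures]\label{lem:count}
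Let $I$ be an interval of at most $p$ TR iterations. Let $R\ge1$ and
$0<c\le\zeta/8$. Suppose that $\|g_k\|\ge\Gamma$ and $|\sigma_k|\le R\Gamma$ for all
$k\in I$, and that $M\ell(I)\le c\Gamma$. Then
\[
|I\cap\cU|\le(n+1)\Bigl(1+\frac{\log(6R/\zeta)}{\log(\zeta/(4c))}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $J=I\cap\cU$, $N=|J|$, $r=n+1$ and $\ell=\ell(I)$. We may assume that $N>r$.
Write $\|\cdot\|_*$ for the sum of the singular values, and recall that
$\|PQ^T\|_*\le\|P\|_F\|Q\|_F$. The matrix
\[
X_{kj}=\frac{g_k\cdot u_j-\sigma_j}{\|g_k\|}\qquad(k,j\in J)
\]
has rank at most $r$ and satisfies $\|X\|_*\le N(1+R)$. For $k\in J$ we have
$\Delta_k\le\mu M\ell\le\mu\|g_k\|$, so $\rho_k<\eta_1$. Lemma~\ref{lem:basic}(a)
then gives $X_{kk}\ge1-\eta_1-\frac32c\ge\zeta$.

Let $E$ be the part of $X$ with $j<k$. Take $w_{kj}$ from \eqref{eq:w} and put
$w_{kk}=g_k$. For $i,i+1\in I$ put $h_i=\Delta_i+\Delta_{i+1}$. Then
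$\sum_ih_i\le2\ell$, and $\|w_{k,i+1}-w_{ki}\|\le\kappa h_i$ for $i<k$. Define block
vectors $P_k$ and $Q_j$ whose nonzero blocks are
\[
(P_k)_i=\frac{w_{k,i+1}-w_{ki}}{\|g_k\|\sqrt{h_i}}\quad(i<k),\qquad
(Q_j)_i=\sqrt{h_i}\,u_j\quad(i\ge j).
\]
Telescoping gives $E_{kj}=P_k\cdot Q_j$ for all $k,j\in J$. Moreover
$\|P_k\|^2\le2\kappa^2\ell/\Gamma^2$ and $\|Q_j\|^2\le2\ell$. Therefore
$\|E\|_*\le2cN$.

The matrix $X-E$ is triangular, so its determinant is at least $\zeta^N$. Its
singular values sum to at most $3RN$. Since $X$ has rank at most $r$, Weyl's
inequality shows that the smallest $N-r$ of them sum to at most $\|E\|_*$. Apply the
arithmetic--geometric mean inequality to the two groups of singular values, and use
$(N/r)^r(N/(N-r))^{N-r}\le2^N$. This gives
\[
\zeta^N\le\Bigl(\frac{3RN}{r}\Bigr)^r\Bigl(\frac{2cN}{N-r}\Bigr)^{N-r}
\le(6R)^r(4c)^{N-r}.
\]
Taking logarithms proves the claim.
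\end{proof}

The ratio $R$ is not bounded in advance. The following lemma will make its logarithm
telescope.

\begin{lemma}[Persistence of slopes]\label{lem:persist}
Under \eqref{eq:margin} there are constants $C_0,C_1\ge1$ with the following
properties.
\begin{itemize}
\item[(a)] Let $h=\lfloor p/(1+\omega)\rfloor+1\le p$. Every interval $I$ of at
least $h$ TR iterations satisfies
$\min_I\|g_k\|\le C_0\bigl(\max_I|\sigma_k|+M\ell(I)\bigr)$.
\item[(b)] If $j<k\le j+3p$ and $[j,k)$ consists of TR iterations, then
$|\sigma_j|\le C_1\bigl(\|g_k\|+M\ell([j,k))\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $|I|=h$. Let $\Gamma=\min_I\|g_k\|$, and choose
$c_0\le\zeta/8$ with $\log(6/\zeta)\le\theta\log(\zeta/(4c_0))$. Suppose that
$M\ell(I)\le c_0\Gamma$ and $\max_I|\sigma_k|<\eta_1\Gamma/2$. Then
$\pi_k\ge\Gamma/2$ on $I$, so $I\subset\cU$. Lemma~\ref{lem:count} with $R=1$ gives
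$h\le(1+\theta)(n+1)\le p/(1+\omega)$, which is false. So we can take
$C_0=\max\{1/c_0,2/\eta_1\}$.

(b) Put $\ell=\ell([j,k))$. If $k\le j+p$, use Lemma~\ref{lem:basic}(b). Otherwise
apply (a) to the last $h$ of the indices $j+1,\dots,j+p$. At each of them the model
gradient has norm at least $|\sigma_j|-M\ell$. We obtain an index $j'$ with
\[
j+\frac{\omega p}{1+\omega}\le j'<k,\qquad
|\sigma_j|\le(C_0+1)\bigl(|\sigma_{j'}|+M\ell\bigr).
\]
After at most $\lceil2(1+\omega)/\omega\rceil$ repetitions, the index is within $p$
of $k$.
\end{proof}

\begin{lemma}[Cost of a phase]\label{lem:phase}
Under \eqref{eq:margin}, every finite TR phase $I=[\alpha,\beta)$ with level $\tau$
satisfies
\[
n+|I|\le\frac{4(1+\theta)}{\theta}\,W(I)+Cp\,\frac{M\ell(I)}{\tau}.
\]
\end{lemma}

\begin{proof}
Let $B=\max\{0,\lfloor(|I|-p+n)/p\rfloor\}$. Split $I$ into consecutive blocks
$I_0,\dots,I_B$ with $|I_b|=p$ for $b\ge1$. Then $|I_0|<2p-n$, and $|I_0|\ge p-n$ if
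$B\ge1$. Put $\ell_b=\ell(I_b)$, $\ell_{B+1}=0$ and
$e_b=M(\ell_b+\ell_{b+1})/\tau$. Put $\Gamma_b=\min_{I_b}\|g_k\|$ for $1\le b\le B$,
and $\Gamma_0=\Gamma_{B+1}=\tau$.

Lemma~\ref{lem:persist}(b), applied with $k=\beta$ when $b=B$, gives
$\max_{I_b}|\sigma_j|\le C_1(1+e_b)\Gamma_{b+1}$. Define
\[
R_b=C_2(1+e_b)\frac{\Gamma_{b+1}}{\Gamma_b},\qquad C_2=C_0(C_1+1).
\]
Then $|\sigma_j|\le R_b\Gamma_b$ on $I_b$. Also $R_b\ge1$: this is clear for $b=0$,
and follows from Lemma~\ref{lem:persist}(a) for $b\ge1$. Since
$\Gamma_0=\Gamma_{B+1}$,
\begin{equation}\label{eq:tele}
\sum_{b=0}^B\log R_b\le(B+1)\log C_2+\sum_{b=0}^Be_b,\qquad
\sum_{b=0}^Be_b\le\frac{2M\ell(I)}{\tau}.
\end{equation}
Fix $c\le\zeta/8$ with $\log(6C_2/\zeta)\le\frac\theta2\log(\zeta/(4c))$. Let
$\bar N_b\ge n+1$ be the bound of Lemma~\ref{lem:count} with $R=R_b$. We claim that
\begin{equation}\label{eq:block}
W(I_b)\ge p-(1+\omega)\bar N_b-(1+2\omega)\,p\,e_b/c .
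\end{equation}
If $M\ell_b>c\tau$, this follows from $W(I_b)\ge-2\omega p$. If $M\ell_b\le c\tau$
and $b\ge1$, it follows from Lemma~\ref{lem:count}.

It remains to treat $b=0$ with $M\ell_0\le c\tau$. For
$\alpha\le k\le\min\{\beta,\alpha+p-n\}$, the set $Y_k$ contains the preceding poll,
whose mesh size satisfies $\sqrt n\,\delta\le\Delta_\alpha\le\ell_0$.
Lemma~\ref{lem:basic}(c) gives $\|g_k-\nabla f(x_k)\|\le3c\tau$. Hence
$\|g_k\|\ge\|g_\alpha\|-7c\tau\ge\tau$, and so $\beta>\alpha+p-n$. For
$k\in[\alpha,\alpha+p-n)$, Lemma~\ref{lem:basic}(a) now gives
\[
\sigma_k\ge\nabla f(x_k)\cdot u_k-\tfrac12L\Delta_k\ge(1-4c)\|g_k\|,\qquad
\pi_k\le(1+\tfrac c2)\|g_k\| .
\]
Also $\Delta_k\le\mu\|g_k\|$. These $p-n$ iterations are therefore successful. Fewer
than $p$ iterations of $I_0$ remain, and Lemma~\ref{lem:count} applies to them. Thus
$W(I_0)\ge p-n-\omega\bar N_0$, which proves \eqref{eq:block}.

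Summing \eqref{eq:block} and using \eqref{eq:margin} and \eqref{eq:tele}, we obtain
\[
W(I)\ge(B+1)\,p\Bigl(1-\frac{1+\theta/2}{1+\theta}\Bigr)
-C_3\,p\,\frac{M\ell(I)}{\tau}.
\]
The lemma follows because $n+|I|\le2(B+1)p$.
\end{proof}

\begin{theorem}\label{thm:cx}
Let Assumptions~\ref{as:f} and~\ref{as:m} and condition \eqref{eq:margin} hold, and
let $0<\epsilon\le\tau_0$. The method reaches an iterate with
$\|\nabla f(x_k)\|\le\epsilon$ after at most
\[
Cq\left[(M\mu)^3\,\frac{M(f(x_0)-\fl)}{\epsilon^2}
+M\mu\,\frac{M\Delta_0}{\epsilon}
+\log\frac{8M\mu\tau_0}{\epsilon}\right]
+C\log\Bigl(1+\frac{\tau_0}{M\Delta_0}\Bigr)
\]
evaluations, where $C$ depends only on $\theta,\eta_1,\gi,\gd$.
\end{theorem}

\begin{proof}
Let $\tau_*=2^{-i}\tau_0$ satisfy $\epsilon/(8M\mu)<\tau_*\le\epsilon/(4M\mu)$. By
Theorem~\ref{thm:conv}, the level $\tau_*$ is halved at some iteration $K$. By
Lemma~\ref{lem:basic}(c), $\|\nabla f(x_K)\|\le\epsilon$. The iterations before $K$
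consist of $i+1$ polls that end in a halving, together with complete TR phases, each
preceded by one poll. Let $\ell$ be the total radius of these phases. Their gains
sum to $\log(\Delta_K/\Delta_0)/\log\gi$. If there is at least one phase, then
$\Delta_K\le\gi\ell$, and so
\[
\log\frac{\Delta_K}{\Delta_0}\le\gi\frac{M\ell}{\tau_*}
+\log\Bigl(1+\frac{\tau_0}{M\Delta_0}\Bigr).
\]
Sum Lemma~\ref{lem:phase} over the phases, and bound $\ell$ by
Lemma~\ref{lem:basic}(d).
\end{proof}

For example, $\gi=2$, $\gd=\frac12$ and $q=3n+4$ give $O(n\epsilon^{-2})$
evaluations. With the models of Proposition~\ref{prop:exist}, both theorems hold
under Assumption~\ref{as:f} alone.

\section{Worst-case examples}\label{sec:worst}

In the three lemmas of this section, $n\ge2$ and $n+1\le q<q^*$. The other
parameters of the algorithm are arbitrary. We say that a run \emph{stalls} if it
polls only once, its model gradients stay bounded away from zero, and its iterates
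converge to a point at which $\nabla f\ne0$.

In each construction the radii are bounded and the model gradients have norm at least
$\frac12$. Multiplying $f$ and the models by a large constant changes neither the
steps nor the ratios, and it ensures that $\|g_k\|\ge2\tau_0$ and
$\Delta_k\le\mu\|g_k\|$. We may therefore ignore these two tests. All evaluated
points lie in a bounded set, so a smooth cutoff outside that set ensures
Assumption~\ref{as:f}.

\subsection{A degenerate cycle}

\begin{lemma}\label{lem:cycle}
There is a stalling run in which $f$ is linear near the evaluated points and every
model is an affine interpolant.
\end{lemma}

\begin{proof}
Let $a,e_1,\dots,e_{n-1}$ be an orthonormal basis and let $f(x)=a\cdot x$. Choose
$t\ge6\gd^{1-n}$ with $1/(1+t^2)<\eta_0$, and put $F_i=a+te_i$. The Gram--Schmidt
process applied to $F_{n-1},\dots,F_1,a$ gives a poll basis $b_n,\dots,b_1$ with
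\begin{equation}\label{eq:flag}
\spn\{b_{i+1},\dots,b_n\}=\spn\{F_i,\dots,F_{n-1}\}\qquad(1\le i<n).
\end{equation}
Choose the signs so that $a\cdot b_n<0\le a\cdot b_j$ for $j<n$. The first poll then
moves to $x_0+\delta b_n$.

After this poll, use affine models with $m_k(x_k)=f(x_k)$ whose gradients repeat the
following period of length $q$:
\[
\underbrace{a,\dots,a}_{q-n+1},\ F_1,\dots,F_{n-1}.
\]
A model with gradient $a$ equals $f$. When the gradient is $F_i$, each of the
preceding $p$ steps lies in the span of $a$ and the $F_j$ with $j\ne i$. In the
first period this follows from \eqref{eq:flag}. These steps are orthogonal to
$F_i-a=te_i$, so the model interpolates $f$ on $Y_k$.

The gradient $a$ gives $\rho_k=1$, and the gradient $F_i$ gives
$\rho_k=1/(1+t^2)<\eta_0$. Each period therefore multiplies the radius by
$\gi^{\,q-n+1}\gd^{\,n-1}<1$, and the iterates converge.
\end{proof}

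\subsection{Examples that pass the rank test}

The sets in Lemma~\ref{lem:cycle} can be rank deficient. We say that $Y$
\emph{passes the rank test} if it affinely spans $\R^n$ and quadratic polynomials can
take arbitrary values on it. Equivalently, the linear interpolation matrix has full
column rank and the quadratic one has full row rank. These are the two rank
conditions of~\cite[Section~3.1]{lk}.

\begin{lemma}[Quadratic interpolation]\label{lem:quad}
Let $n\ge3$ and $q\le3n-3$. There is a stalling run in which $f$ is linear near the
evaluated points, every model is a quadratic interpolant with
$\|\nabla^2m_k\|\le1$, and every interpolation set passes the rank test.
\end{lemma}

\begin{proof}
We bend the path of Lemma~\ref{lem:cycle}. Translate that run so that it converges
to $0$. After the poll, its iterates lie on the axis $\R a$. Call the remaining
evaluated points \emph{side points}. None of them lies on the axis. For the poll
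points, this holds because $a$ is not in the span of the $F_i$ or, as $n\ge3$, in
the span of $b_1\parallel a-\sum_ie_i/t$ and $b_n\parallel F_{n-1}$. The side points
$y\in Y_k$ have the following properties.
\begin{itemize}
\item If $k\in\cS$, the vectors $y-y_k$ are linearly independent. In the first
period, the side points are affinely independent and lie in the hyperplane
$b_n\cdot(x-x_0)=0$, which does not contain $y_k$. In later periods, their
projections onto $a^\perp$ are nonzero multiples of $e_1,\dots,e_{n-1}$.
\item If $g_k=F_i$, then $a$, $y_k$ and the points $y$ are linearly independent.
Indeed, the projections of the points $y$ onto $a^\perp$ form a basis of
$\spn\{e_j:j\ne i\}$.
\end{itemize}
The scaled configurations $(Y_k/\Delta_k,\,y_k/\Delta_k)$ are eventually periodic, so
there are finitely many of them. A generic orthonormal basis $d_2,\dots,d_{n-1},w$
of $a^\perp$ therefore satisfies $w\cdot(y-y_k)\ne0$ for all $k$ and all side points
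$y\in Y_k$, and $d_2\cdot e_i\ne0$ for all $i$. Put $d_1=a$.

\textbf{A surjective system.} For $v\in a^\perp$, $z\in\R^n$ and $\lambda\in\R$, let
$h(x)=v\cdot x-(w\cdot x)(z\cdot x)$ and
\[
\Phi_k(v,z,\lambda)=\Bigl(\bigl(h(y)\bigr)_{\text{side points }y\in Y_k},\ \
\nabla h(y_k)-\lambda u_k\Bigr).
\]
We claim that this linear map is onto. With $z=0$ the last component takes every
value, because $u_k\notin a^\perp$. Next let $z$ be arbitrary if $k\in\cS$, in which
case $w\cdot y_k=0$, and let $z\perp a,y_k$ if $k\in\cU$. Then
$v=(z\cdot y_k)w+(w\cdot y_k)z$ lies in $a^\perp$ and gives
\[
h(x)=-\bigl(w\cdot(x-y_k)\bigr)\bigl(z\cdot(x-y_k)\bigr).
\]
This function has zero gradient at $y_k$. By the two properties above, it can take
arbitrary values at the side points. The claim follows. The model of
Lemma~\ref{lem:cycle} corresponds to the solution $(g_k-a,\,0,\,\|g_k\|)$ of
$\Phi_k=(0,-a)$.

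\textbf{Bending the axis.} For small $\xi>0$ let
$c(r)=\sum_{j=1}^{n-1}\xi^{j-1}r^jd_j$. Let $D_0,D_1,\dots$ be the radii of the
successful iterations. There are numbers $r_l\downarrow0$ with
$\|c(r_l)-c(r_{l+1})\|=D_l$. To find them, set $r_N=0$, solve backwards by the
intermediate value theorem, note that $r_l\le\sum_{i\ge l}D_i$, and let $N\to\infty$
along a diagonal subsequence. Move the successive iterates on the axis to the points
$c(r_l)$. Translate each rejected point together with its iterate, and translate the
poll together with the first of these iterates. Every point of $Y_k\cup\{y_k\}$ moves
by $O(\xi\Delta_k^2)$, uniformly in $k$.

In the definition of $h$, replace $v\cdot x$ by
\[
v\cdot x-\xi\,(a\cdot x)\sum_{j=2}^{n-1}(v\cdot d_j)(d_{j-1}\cdot x).
\]
Every $h$ now vanishes on the curve $c$. Consider the system $\Phi_k=(0,-a)$ for the
new points and the new $h$. Use the unknowns $(v,\Delta_kz,\lambda)$ and divide the
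equations $h(y)=0$ by $\Delta_k$. The system then differs by $O(\xi\Delta_k)$ from
one of finitely many surjective systems. For small $\xi$ it therefore has a solution
within $O(\xi\Delta_k)$ of the old one.

The model $m_k=f+h$ interpolates $f$ on $Y_k$, has Hessian $O(\xi)$, and satisfies
$\nabla m_k(y_k)=-(\lambda/\Delta_k)s_k$ with $\lambda\ge\frac12$. Since
$\nabla^2m_k+(\lambda/\Delta_k)I$ is positive definite and $\|s_k\|=\Delta_k$, the
step $s_k$ is the unique solution of the TR subproblem. The ratios change by
$O(\xi)$. So the pattern of successes is unchanged, and the run stalls.

\textbf{Rank.} The set $Y_k$ contains at most $q-n+2\le2n-1$ of the points $c(r_l)$.
On the curve, quadratics restrict to all polynomials in $r$ of degree at most $2n-2$.
The functions $h$ vanish on the curve and take arbitrary values at the side points.
Hence quadratics take arbitrary values on $Y_k$.

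If $k\in\cS$, the set $Y_k$ affinely spanned $\R^n$ before the perturbation, and it
still does. If $k$ is the iteration of $F_i$, then $Y_k$ contains three points of the
curve. Their first and second divided differences are $a+O(\xi)$ and
$\xi(d_2+O(\xi))$. The $n-2$ steps that involve side points span
$\spn\{F_j:j\ne i\}$. Together these vectors span $\R^n$, because $d_2\cdot e_i\ne0$.
\end{proof}

In Lemma~\ref{lem:quad} we were free to choose among the interpolants. Linear
interpolation leaves no such freedom, so the errors must come from $f$ itself.

\begin{lemma}[Linear interpolation]\label{lem:lin}
Let $q=n+1$. There are a $C^\infty$ function $f$ and a first poll such that every
interpolation set consists of $n+1$ affinely independent points, and the run with the
unique affine interpolants stalls.
\end{lemma}

\begin{proof}
Keep $a$, the $e_i$, $t$ and the poll from Lemma~\ref{lem:cycle}. For a tuple
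$E=(E_1,\dots,E_{n-1})$ near $E^0=(te_1,\dots,te_{n-1})$, let $\nu(E)$ be the vector
with $\nu\cdot a=1$ and $\nu\cdot(a+E_i)=0$ for all $i$. For small $\xi$, define
$E'=\Psi_\xi(E)$ by solving, successively for $i=1,\dots,n-1$,
\begin{equation}\label{eq:psi}
E_i'\cdot a=\xi,\quad E_i'\cdot\nu(E)=-1,\quad
E_i'\cdot(a+E_j)=0\ \ (j>i),\quad E_i'\cdot(a+E_j')=0\ \ (j<i).
\end{equation}
At $(E,\xi)=(E^0,0)$ we have $\nu=a-\sum_ie_i/t$, each system is nonsingular, and
$E'=E^0$. So $\Psi$ is smooth near this point. Let $C$ be a local Lipschitz constant.

The tuple $\Psi_0(E)$ consists of mutually orthogonal vectors in $a^\perp$. Every
such tuple near $E^0$ is fixed by $\Psi_0$. Hence $\Psi_0\circ\Psi_0=\Psi_0$. Put
$\xi_l=2^{-l^2}\xi_0$ and $E^{l+1}=\Psi_{\xi_l}(E^l)$. Then
\[
\|E^{l+1}-\Psi_0(E^l)\|\le C\xi_l,\qquad
\|\Psi_0(E^{l+1})-\Psi_0(E^l)\|\le C^2\xi_l .
\]
By induction, for small $\xi_0>0$ all the $E^l$ are defined and lie within $O(\xi_0)$
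of $E^0$.

In period $l=0,1,\dots$ we prescribe the model gradients
\[
a,\quad B_l=a+\xi_l\nu(E^l),\quad a+E_1^{l+1},\ \dots,\ a+E_{n-1}^{l+1}.
\]
We declare the first two steps successful and the others rejected. This determines
all points and radii. Suppose for now that $f$ changes by $(1+\xi_l)\,a\cdot s$ along
the first step $s$ of period $l$, and by $a\cdot s$ along every other step $s$. Each
model then reproduces the changes along the preceding $n$ steps, as we now check. By
\eqref{eq:flag}, the poll plays the role of period $-1$.
\begin{itemize}
\item For the gradient $a$, none of these steps is a first step.
\item For $B_l$, we have $\nu(E^l)\perp a+E_j^l$ for all $j$, and
$B_l\cdot a=1+\xi_l$.
\item For $a+E_i^{l+1}$, use \eqref{eq:psi}, which also gives
$E_i^{l+1}\cdot B_l=\xi_l-\xi_l=0$.
\end{itemize}
These $n$ steps are linearly independent. In the first two cases, their spans are
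those of the poll or of small perturbations of the basis $a,F_1,\dots,F_{n-1}$. In
the third case $\xi_l\ne0$, so they span the same space as the coefficient vectors of
the nonsingular system \eqref{eq:psi}. The ratios are $1+O(\xi_0)$ for the first two
steps and $1/(1+t^2)+O(\xi_0)$ for the others. This agrees with the declared pattern.

It remains to construct $f$. Let $z_l$ and $D_l$ be the iterate and the radius at the
start of period $l$. Let $\psi\ge0$ be smooth, with support in $(\frac13,\frac23)$
and integral one. Put $f(x)=\chi(a\cdot x)$, where
\[
\chi'(r)=1+\sum_{l\ge0}\xi_l\,\psi\Bigl(\frac{a\cdot z_l-r}{D_l}\Bigr).
\]
The terms have disjoint supports, and $\xi_lD_l^{-j}\to0$ for every $j$. So $f$ is
$C^\infty$, and $\|\nabla f\|\ge1$. The first step of period $l$ crosses the whole
support of the $l$th term. The poll and the steps along $-B_l$ meet no support. A
rejected step of period $l$ starts at $z_{l+1}$ and lowers $a\cdot x$ by a positive
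amount of at most
\[
\frac2t\,\gi^2D_l=\frac2t\,\gd^{1-n}D_{l+1}\le\frac{D_{l+1}}3 .
\]
So it meets no support either. Thus $f$ has the required increments.
\end{proof}

Theorem~\ref{thm:conv} and the three lemmas give the answer to our question. For part
(b), note that $\omega\le2$ implies $q^*\le3n-3$.

\begin{theorem}\label{thm:iff}
Let $n\ge2$ and $q\ge n+1$. Every run under Assumptions~\ref{as:f} and~\ref{as:m}
satisfies $\liminf_k\|\nabla f(x_k)\|=0$ if and only if
\[
\gi^{\,q-n+1}\,\gd^{\,n-1}\ge1 .
\]
The condition remains necessary when only runs whose interpolation sets pass the rank
test are considered, in each of the following cases:
\begin{itemize}
\item[(a)] $q=n+1$ and the models are the affine interpolants;
\item[(b)] $n\ge3$, $\omega\le2$, and the models are quadratic interpolants with
bounded Hessians.
\end{itemize}
For $\gi=2$ and $\gd=\frac12$, the condition is $q\ge2n-2$, with or without the rank
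test.
\end{theorem}

\section{Conclusion and future research}\label{sec:end}

A TR--DS method that forgets its points in order of age needs no information about
their geometry, provided that it keeps at least $\max\{n+1,(1+\omega)(n-1)\}$ of
them. The bound $(1+\omega)(n-1)$ cannot be lowered. For doubling and halving it lies
three points below the number $2n+1$ that Powell recommended on practical
grounds~\cite{powell}, although his codes use a different replacement rule. A
somewhat longer memory gives an evaluation bound that is linear in the dimension.

Several questions remain open. We have no rate between the thresholds of
Theorems~\ref{thm:conv} and~\ref{thm:cx}, a range that includes $q=2n+1$ for doubling
and halving. For $q>n+1$ our examples choose the interpolants adversarially, so a
particular rule, such as the least Frobenius norm update, might need fewer points.
Finally, we do not know the corresponding thresholds when the discarded point is the
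farthest one, as in~\cite{fmn}, or the one with the largest function value, as
in~\cite{lk}.

\end{document}
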